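# The Smoothed Complexity of the Randomized Exchange Algorithm for Optimal Designs of Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the randomized exchange algorithm (REX) of Harman, Filová and Richtárik, without any modification, has polynomial smoothed complexity for $D$-optimality. Take any non-singular linear model with $m\ge2$ parameters on a finite design space, and perturb the logarithms of the error variances by independent Laplace noise of scale $\sigma\le1$. From a standard greedy initial design, and with a greedy set of size $O(m)$, REX reaches $D$-efficiency $1-\varepsilon$ in an expected number of $O(m^7\sigma^{-1}\log(1/\varepsilon))$ iterations. The bound does not depend on the number of design points or on the conditioning of the model. An example with $m=3$ and a prescribed initial design shows that the factor $\sigma^{-1}\log(1/\varepsilon)$ is attained for $\varepsilon\le\sigma^2$. We obtain similar upper bounds for Gaussian regressors and for three other design algorithms, and we show that, with high probability, REX finds the exact optimal support of the perturbed model in polynomially many iterations. The main tool is an isolation theorem for nearly optimal designs that holds for every continuous information function. The analysis also proves that REX converges for $A$-optimality on every non-singular model.

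**Keywords:** optimal approximate design of experiments, $D$-optimality, $A$-optimality, smoothed analysis, exchange algorithm, minimum volume ellipsoid

## 1 Introduction

This paper concerns the number of iterations that exchange algorithms need to compute an optimal approximate design to high accuracy. By duality, the results also apply to the smallest origin-centered ellipsoid containing a set of points.

Let $\mathfrak X=\{1,\dots,n\}$ be a design space with non-zero regressors $f(1),\dots,f(n)$ spanning $\mathbb R^m$, $m\ge2$. A design is a probability vector $w\in\mathbb R^n$, and its information matrix is
$$M(w)=\sum_x w_xf(x)f'(x).$$
The design is regular if $M(w)$ is non-singular. Unequal error variances are absorbed into the regressors: a trial with regressor $a$ and variance $c$ has $f=a/\sqrt c$.

A *criterion* is a continuous, concave, positively homogeneous function $\Phi\ge0$ on the non-negative definite matrices that is positive on the positive definite ones. These are the continuous information functions of [14]. Let $\Phi^*=\max_w\Phi(M(w))$. We measure a design by its *loss*
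$$h(w)=\log\Phi^*-\log\Phi(M(w)).$$
A design with loss at most $\varepsilon$ has efficiency at least $1-\varepsilon$. By Carathéodory's theorem, some optimal design has at most $1+m(m+1)/2\le m^2$ support points.

We call $\Phi$ *smooth* if it vanishes on singular matrices and $\log\Phi$ has a continuous, negative definite Hessian on the positive definite ones. Examples are $\Phi_D=\det(M)^{1/m}$, $\Phi_A=1/\operatorname{tr}M^{-1}$, and all of Kiefer's criteria $(\operatorname{tr}M^p)^{1/p}$ with $-\infty<p<0$. For a smooth criterion and a regular design, put
$$g_x(w)=\frac{\partial}{\partial w_x}\log\Phi(M(w)).$$
Homogeneity gives $\sum_xw_xg_x(w)=1$. By the equivalence theorem, $w$ is optimal if and only if $\max_xg_x(w)=1$. For $\Phi_D$ we have $g_x=f'(x)M^{-1}(w)f(x)/m$.

Throughout, $c$ and $C$ in estimates denote positive absolute constants, and $0<\varepsilon\le1/2$.

### 1.1 Guarantees for methods of computing optimal designs

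Interior point methods solve the $D$-optimal design problem in time polynomial in $n$, $m$ and $\log(1/\varepsilon)$ [19]. For large problems, methods with cheap iterations are usually preferred. These include the Wolfe–Atwood algorithm [3], the vertex exchange method (VEM) [5], simplicial decomposition [20], and REX [8].

Two kinds of guarantee are available for methods of this type. The first is explicit but polynomial in $1/\varepsilon$ [10, 18]. The second is logarithmic in $1/\varepsilon$ but involves a condition number of the instance, which is not bounded in terms of $n$ and $m$. Results of the second kind are known for the Wolfe–Atwood algorithm, both locally [1] and globally [21]. See [12] for recent high-accuracy methods based on leverage scores.

For REX, the paper [8] proves convergence for $D$-optimality, with no rate, and leaves convergence for other criteria open. One difficulty is that an exchange can move the whole weight of a point while gaining almost nothing. The standard bound on the number of such steps in the pairwise Frank–Wolfe method is factorial in $n$ [11]. Nevertheless, REX reaches high efficiencies quickly in the experiments of [8], especially for random regressors.

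Smoothed analysis [16] addresses such a gap by bounding the expected cost on a small random perturbation of an arbitrary input; see [6] for a discussion in continuous optimization. It has given $\log(1/\varepsilon)$ bounds, with high probability, for gradient methods in zero-sum games [2]. For Frank–Wolfe methods, Rademacher and Shu [15] showed that the polytope condition measures behind the usual linear rates can be exponentially bad even for random inputs. The polynomial smoothed bound of [22], for variational inequalities, concerns the constant in a sublinear rate. We know of no earlier smoothed or average-case bound for any of the four methods above that is polynomial in the size of the problem and in $\log(1/\varepsilon)$.

### 1.2 Summary of contributions

In Section 2, we show that if the lengths of the regressors are suitably random, then the set of designs with loss at most $\eta$ has expected squared diameter $O(\eta)$, with an explicit constant (Theorem 1).

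In Section 3, we bound every run of REX, for every smooth criterion, in terms of these diameters (Theorem 2). For $D$-optimality, this gives our main result, a polynomial bound on the expected number of iterations (Theorem 3). We then show that REX identifies the exact support with high probability (Theorem 4), and we give a lower bound with the same dependence on the noise and the accuracy (Theorem 5).

The proofs are in the Appendix.

## 2 Randomly perturbed models

### 2.1 Perturbations

Write $t_x=\log\|f(x)\|^2$. We call a random model *admissible* if:

- the regressors are independent and almost surely non-zero and spanning;
- conditionally on the direction of $f(x)$, the variable $t_x$ has a positive, locally absolutely continuous density $\pi_x$.

The size of the noise enters our bounds only through
$$\Lambda=1+\mathbb E\max_x(\psi_x)_+,\qquad \psi_x=-\pi_x'(t_x)/\pi_x(t_x),$$
which we assume to be finite. There are four main examples.

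**(P1) Laplace perturbation of the variances.** Let $a_1,\dots,a_n$ be any non-zero spanning vectors, and let $f(x)=e^{\sigma\xi_x/2}a_x$ with independent standard Laplace variables $\xi_x$. Then $|\psi_x|=1/\sigma$, so
$$\Lambda\le1+1/\sigma .$$
This perturbation keeps the regression functions, and hence any polynomial or factorial structure of the model.

**(P2) Log-normal perturbation of the variances.** If the $\xi_x$ are standard normal instead, then $\psi_x=\xi_x/\sigma$ and $\Lambda=O(1+\sqrt{\log n}/\sigma)$.

**(P3) Gaussian perturbation of the regressors.** Let $f(x)=a_x+\sigma y_x$, with $\|a_x\|\le1$ and independent $y_x\sim N_m(0,I)$. Polar coordinates give $2\psi_x=a_x'y_x/\sigma+\|y_x\|^2-m$. The usual bounds for maxima of normal and chi-squared variables yield
$$\Lambda=O\big(\sqrt{\log n}/\sigma+\sqrt{m\log n}+\log n\big).$$

**(P4) Gaussian regressors.** This is the random benchmark of [8]. It is (P3) with $a_x=0$ and $\sigma=1$, so $\Lambda=O(\sqrt{m\log n}+\log n)$.

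### 2.2 Isolation of the optimal design

For $\eta>0$, let
$$\operatorname{diam}(\eta)=\max\{\tfrac12\|w-\tilde w\|_1:\ h(w)\le\eta,\ h(\tilde w)\le\eta\}.$$

**Theorem 1.** *For every criterion and every admissible random model, the optimal design is almost surely unique, and for every $\eta>0$,*
$$\mathbb E\,\operatorname{diam}(\eta)^2\le256\,m^2\Lambda\,\eta .$$

The theorem requires no differentiability of $\Phi$, and the optimal information matrix may be singular.

### 2.3 Connection to existing literature on isolation

The proof conditions on all random parameters but one and uses monotonicity in the remaining one. This device comes from the isolation lemma [13] and from its use in smoothed discrete optimization [4]. Related arguments appear in the analysis of the perturbed leader method [9, 17].

A continuous problem has no gap between its best and second best solutions. In its place, we use an integral inequality for monotone functions (Lemma 2). The inequality charges each design point in proportion to its optimal weight. Since the weights sum to one, no factor $n$ appears.

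## 3 Complexity of the randomized exchange algorithm

### 3.1 REX

An *optimal exchange* for a pair $(k,l)$ replaces $w$ by $w+\alpha(e_l-e_k)$, where $\alpha\in[-w_l,w_k]$ maximizes the criterion. It is *nullifying* if $\alpha$ is an endpoint of this interval.

Fix an integer $1\le L\le n$. The experiments of [8] use $L=\min(4m,n)$. One iteration of REX has three steps.

1. **Leading exchange.** Perform the optimal exchange between a minimizer $k$ of $g$ on the support and a maximizer $l$ of $g$ on $\mathfrak X$.
2. **Lists.** Randomly order the current support to get the *support list*. Randomly order the $L$ points with the largest values of $g$ to get the *greedy list*. It does not matter here whether $g$ is evaluated before or after step 1.
3. **Sweep.** For each $l$ on the greedy list, make a *pass* over all $k$ on the support list. If the leading exchange was not nullifying, perform the optimal exchange for every pair $(k,l)$. Otherwise, perform it only when it is nullifying.

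We call the iteration *full* in the first case and *nullifying* in the second. Let $T(\varepsilon)$ be the number of iterations that start with loss greater than $\varepsilon$, and let $N(\varepsilon)$ be the number of full iterations among them. The initial design $w^0$ is regular, with loss $h_0$ and $K_0$ support points.

We define $T(\varepsilon)$ in the same way for three other methods.

- *VEM* repeats step 1.
- *The Wolfe–Atwood algorithm* takes whichever of the two points in step 1 has the larger $|g_x-1|$, and optimizes over the designs on the line through $w$ and $e_x$.
- *Exact simplicial decomposition* adds a maximizer of $g$ to the support and optimizes over the resulting set.

### 3.2 Bounds for a fixed model

Call $w\to w^+$ a *line step* if $w^+$ maximizes the criterion on the segment $[w,w^+]$. Equivalently, $\langle g(w^+),w^+-w\rangle\ge0$. Every optimal exchange is a line step. Define its *gain* and *drift* by
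$$G=h(w)-h(w^+),\qquad \rho=\max_x|\log g_x(w^+)-\log g_x(w)|.$$

**Lemma 1.** *Let $\Phi$ be smooth. Then $g_x(w)>0$ for all regular $w$, and there is $\beta\ge1$ such that every line step with $h(w)\le h_0$ satisfies*
$$\min(1,\rho)^2\le\beta G. \tag{1}$$
*The constant depends only on $\Phi$, $\max_x\|f(x)\|$ and $\Phi(M(w^0))$. For $\Phi_D$ one can take $\beta=3m$. For $\Phi_A$ one can take $\beta=16\max_x\|f(x)\|^2\operatorname{tr}M^{-1}(w^0)$.*

With $J=\lceil\log_2(1/\varepsilon)\rceil$, put
$$\Gamma(\varepsilon)=\sum_{j=0}^{J-1}\big(1+2^j\operatorname{diam}(2^{-j})^2\big).$$

**Theorem 2.** *Let $\Phi$ be smooth, and let $W=\beta\,(h_0+\Gamma(\varepsilon))$. For all orderings of the lists and all ways of breaking ties:*

*(a) REX satisfies $N(\varepsilon)\le36W$ and $T(\varepsilon)\le C(L^4W+K_0)$;*

*(b) VEM satisfies $T(\varepsilon)\le Cn^2W$;*

*(c) the Wolfe–Atwood algorithm and exact simplicial decomposition satisfy $T(\varepsilon)\le C(W+K_0)$.*

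### 3.3 Smoothed complexity

Theorem 1 gives
$$\mathbb E\,\Gamma(\varepsilon)\le257\,m^2\Lambda\lceil\log_2(1/\varepsilon)\rceil. \tag{2}$$

The *greedy initial design* (cf. [7]) is uniform on $m$ regressors, each chosen to be farthest from the span of its predecessors. Let $r_1,\dots,r_m$ be these distances. In the associated Gram–Schmidt basis, the $j$th coordinate of every regressor is at most $r_j$ in absolute value. Hadamard's inequality gives $\det M(w)\le\prod_jr_j^2=m^m\det M(w^0)$ for all $w$. Hence $h_0\le\log m$ for $\Phi_D$.

Combining this with (2), Theorem 2 and $\beta=3m$ proves the main result.

**Theorem 3.** *Consider $D$-optimality in an admissible random model, with the greedy initial design. Then REX satisfies*
$$\mathbb E\,T(\varepsilon)\le CL^4m^3\Lambda\log(1/\varepsilon),\qquad \mathbb E\,N(\varepsilon)\le Cm^3\Lambda\log(1/\varepsilon).$$
*For any other regular initial design, possibly depending on the model, the first bound holds with $C(L^4m\,\mathbb Eh_0+\mathbb EK_0)$ added.*

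*The bounds on $\mathbb E\,T(\varepsilon)$ hold for VEM with $L^4$ replaced by $n^2$. They hold for the Wolfe–Atwood algorithm and for exact simplicial decomposition with $L^4$ replaced by $1$.*

For $L=O(m)$, REX therefore needs $O(m^7\sigma^{-1}\log(1/\varepsilon))$ expected iterations under (P1) with $\sigma\le1$. On the benchmark (P4), for all $n\ge m$, the bound is
$$O\big(m^7(\sqrt{m\log n}+\log n)\log(1/\varepsilon)\big).$$

In (P3) and (P4), the same orders hold for the initial design of [8], which is uniform on $m$ randomly chosen points. Indeed, each successive distance $r_j$ is then at least the absolute value of a conditionally normal variable with variance $\sigma^2$. Since $\Phi^*\le\max_x\|f(x)\|^2/m$, we get $\mathbb Eh_0\le2+\log(\mathbb E\max_x\|f(x)\|^2/\sigma^2)$, which is absorbed in the bounds above.

REX also solves the combinatorial part of the problem exactly. For ellipsoids, this means finding the contact points.

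**Theorem 4.** *Consider $D$-optimality in an admissible random model, with the greedy initial design, and let $0<\delta<1$. With probability at least $1-\delta$, every iterate of REX after the first*
$$CL^4m^3\Lambda\,\delta^{-1}\log(m\Lambda/\delta)$$
*iterations has exactly the support of the optimal design. With probability at least $1-\delta$, exact simplicial decomposition reaches the optimal design itself within $Cm^3\Lambda\delta^{-1}\log(m\Lambda/\delta)$ iterations.*

Finally, the dependence on $\sigma$ and $\varepsilon$ cannot be improved in a bound that, like Theorem 3, covers general initial designs.

**Theorem 5.** *For every sufficiently small $\sigma>0$, there are five unit vectors in $\mathbb R^3$ and a fixed initial design with $\mathbb Eh_0\le C$ that have the following property under (P1). With probability at least $1/10$, every run of REX (with any $L$) and of VEM for $D$-optimality satisfies*
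$$T(\varepsilon)\ge c\,\sigma^{-1}\log(1/\varepsilon)\qquad\text{for all }\varepsilon\le\sigma^2 .$$

Letting $\sigma\to0$ shows that, without perturbation, no bound of the form $C(m,n)\log(1/\varepsilon)$ holds for REX, even for initial designs of bounded loss.

### 3.4 Further remarks

**$A$-optimality and other criteria.** Since $\operatorname{diam}\le1$, we always have $\Gamma(\varepsilon)\le4/\varepsilon$. Theorem 2 thus shows that REX converges to the optimal value on every model, for every smooth criterion. This settles the convergence question of [8] for $A$-optimality, for $I$-optimality through its reduction to $A$-optimality, and for Kiefer's criteria with $-\infty<p<0$.

In an admissible random model, (2) and Markov's inequality give, with probability at least $1-\delta$,
$$T(\varepsilon)\le CL^4\beta\big(h_0+m^2\Lambda\delta^{-1}\log(1/\varepsilon)\big)+CK_0 .$$
For criteria other than $\Phi_D$, our constant $\beta$ depends on the regressors and the initial design, as stated in Lemma 1.

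**Stopping rule.** The step from $w$ to an optimal design is a line step. By (1), a loss of at most $\varepsilon^2/\beta$ implies $\max_xg_x(w)\le e^\varepsilon$. The computable efficiency bound $1/\max_xg_x$ therefore reaches $1-\varepsilon$ within $T(\varepsilon^2/\beta)$ iterations.

**Limitations.** We assume exact arithmetic, and we do not claim that the powers of $m$ and $L$ are sharp. The factor $L^4$ is the cost of treating nullifying iterations under arbitrary orderings. In particular, the bounds do not show that a larger greedy list helps.

## 4 Conclusions

For $D$-optimality, a small random change of the error variances is enough to make the expected number of iterations of REX polynomial in the number of parameters and logarithmic in the accuracy. Under Laplace noise, the size of the design space plays no role in the bound. Under Gaussian noise, it enters only logarithmically.

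Theorem 1 does not refer to an algorithm, so it can be combined with any method whose progress is controlled by the diameters of the level sets. Natural open problems are to find the correct dependence on $m$ and to treat designs under additional linear constraints.

## A Appendix: Proofs

### A.1 Isolation

**Lemma 2.** *Let $v:[a,\infty)\to[0,\infty)$ be non-increasing, let $\eta>0$, and put*
$$r(y)=\inf_{s>0}\big[v(y)-v(y+s)+\eta/s\big].$$
*Then $\int_a^\infty r(y)^2\,dy\le64\,\eta\,v(a)$.*

*Proof.* We have $0\le r\le v(a)$, so assume $v(a)>0$. For $k\ge2$, let $b_k=2^{-k}v(a)$ and $A_k=\{y:2b_k<r(y)\le4b_k\}$. These sets partition $\{r>0\}$.

For $y\in A_k$, call $(y,y+\eta/b_k)$ a $k$-interval. Taking $s=\eta/b_k$ shows that $v$ falls by more than $b_k$ between its endpoints.

For $k=2,3,\dots$ in turn, choose a maximal family of $k$-intervals that are disjoint from each other and from all intervals chosen earlier. If $N_k$ intervals are chosen at stage $k$, then $\sum_kN_kb_k\le v(a)$.

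By maximality, every $k$-interval meets a chosen $j$-interval with $j\le k$, whose length is at most $\eta/b_k$. Hence $|A_k|\le(2\eta/b_k)\sum_{j\le k}N_j$, and
$$\int_a^\infty r^2\le\sum_k16b_k^2|A_k|\le32\eta\sum_jN_j\sum_{k\ge j}b_k=64\eta\sum_jN_jb_j\le64\eta\,v(a).\qquad\square$$

*Proof of Theorem 1.* Fix $x$. Condition on the other regressors and on the direction $u$ of $f(x)$, and write $f(x)=u/\sqrt y$ with $y=e^{-t_x}$. Let $U(y)$ be the value of $\log\Phi^*$ in the resulting model.

Suppose that $w$ has loss at most $\eta$ in model $y$, and put $v=w_x/y$. If we replace $w_x$ by $\tilde yv$, we obtain the same information matrix in model $\tilde y$, with total weight $1+(\tilde y-y)v$. By homogeneity,
$$U(\tilde y)\ge U(y)-\eta-\log\big(1+(\tilde y-y)v\big)\ge U(y)-\eta-(\tilde y-y)v .$$
Similarly, if $\tilde w$ is optimal in model $\tilde y$ and $\tilde v=\tilde w_x/\tilde y$, then $U(y)\ge U(\tilde y)-(y-\tilde y)\tilde v$. Adding the two inequalities gives
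$$(\tilde y-y)(v-\tilde v)\ge-\eta. \tag{3}$$

For $\eta=0$, (3) says that the optimal values of $w_x/y$ are non-increasing in $y$. They are therefore unique outside a countable set of $y$. As this holds for every $x$, the optimal design $w^*$ is almost surely unique. In particular, it has at most $m^2$ support points.

Let $v(y)$ be the largest optimal value of $w_x/y$, and define $r$ as in Lemma 2. Put
$$R_x=\max\{(w_x^*-w_x)_+:h(w)\le\eta\}.$$
Applying (3) with $\tilde y=y+s$ gives $R_x\le y\,r(y)$.

The conditional density of $y$ is $q(y)=\pi_x(-\log y)/y$. The function $Q(y)=y^2q(y)$ satisfies $Q'(y)=y\,q(y)(1+\psi_x)$. Since $\pi_x$ is integrable, $\liminf_{y\to0}Q(y)=0$, so $Q(y)\le\int_0^y(Q')_+$. By Tonelli's theorem and Lemma 2, the conditional expectation of $R_x^2$ is at most
$$\int_0^\infty r^2Q\le\int_0^\infty(Q'(a))_+\int_a^\infty r(y)^2\,dy\,da\le64\eta\int_0^\infty v(a)\,(Q'(a))_+\,da .$$
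The last integral is the conditional expectation of $w_x^*(1+\psi_x)_+$. Removing the conditioning and summing over $x$, we get
$$\mathbb E\sum_xR_x^2\le64\eta\,\mathbb E\sum_xw_x^*(1+\psi_x)_+\le64\eta\Lambda .$$

Finally, $R_x=0$ outside the support of $w^*$. Hence every $w$ with $h(w)\le\eta$ satisfies
$$\tfrac12\|w-w^*\|_1=\sum_x(w_x^*-w_x)_+\le m\Big(\sum_xR_x^2\Big)^{1/2}.$$
The triangle inequality completes the proof. $\square$

### A.2 Line steps

*Proof of Lemma 1.* Write $M=M(w)$, $M_+=M(w^+)$ and $F=\log\Phi$.

*General criteria.* A criterion is superadditive and non-negative, so $\nabla F\succeq0$. If $u'\nabla F(M)u=0$ for some $u\ne0$, then the concave non-decreasing function $s\mapsto F(M+suu')$ is constant for $s\ge0$. This contradicts the assumption on the Hessian. Thus $\nabla F\succ0$, and $g_x>0$.

The set
$$\{X\succeq0:\ \operatorname{tr}X\le\max_x\|f(x)\|^2,\ \Phi(X)\ge\Phi(M(w^0))\}$$
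is compact and convex, consists of positive definite matrices, and contains $M$ and $M_+$. On this set, $F$ is strongly concave, and $\nabla F$ is Lipschitz and uniformly positive definite. So $G$ is at least a positive multiple of $\|M-M_+\|^2$, and $\rho$ is at most a multiple of $\|M-M_+\|$. This proves (1).

*$D$-optimality.* Let $e^{u_1},\dots,e^{u_m}$ be the eigenvalues of $M_+^{-1}M$. Then $\rho\le\max_j|u_j|$, and the line step condition reads $\sum_je^{u_j}\le m$. Therefore
$$mG=-\sum_ju_j\ge\sum_j(e^{u_j}-1-u_j)\ge\tfrac13\min(1,\rho)^2 .$$

*$A$-optimality.* Let $B=\max_x\|f(x)\|^2\operatorname{tr}M^{-1}(w^0)\ge1$ and $Z=M-M_+$. We have
$$\operatorname{tr}M^{-1}-\operatorname{tr}M_+^{-1}=-\operatorname{tr}(M_+^{-2}Z)+\operatorname{tr}(M_+^{-1}ZM^{-1}ZM_+^{-1}).$$
The left side is at most $G\operatorname{tr}M^{-1}$. The first term on the right is non-negative for a line step, and the second is at least $\|M_+^{-1}Z\|^2/\|M\|$. Hence $\|M_+^{-1}Z\|^2\le BG$.

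If $BG>1/16$, then (1) is trivial. Otherwise, use
$$g_x(w)=\frac{\|M^{-1}f(x)\|^2}{\operatorname{tr}M^{-1}},\qquad M_+^{-1}f(x)=(I+M_+^{-1}Z)M^{-1}f(x).$$
These give $\rho\le-2\log(1-\sqrt{BG})+G\le4\sqrt{BG}$. $\square$

From now on, we call $\log g_x(w)$ the *height* of $x$. A non-nullifying optimal exchange equalizes the heights of its two points. If these differed by $d$, its drift is at least $d/2$, and (1) gives
$$G\ge\frac{\min(1,d)^2}{4\beta}. \tag{4}$$
Let $\Delta(w)$ be the largest height on $\mathfrak X$ minus the smallest height on the support of $w$.

### A.3 Nullifying iterations

In a nullifying iteration, every exchange that changes the design moves the entire weight of one point to another. We call it a *transfer*. A transfer is a *merger* if the receiving point already had positive weight. A merger reduces the support size by one, and other transfers preserve it.

**Lemma 3.** *A nullifying iteration with $\mu$ mergers has at most $4L^2+4L\mu$ transfers.*

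*Proof.* All points on the support list are occupied when the sweep starts, and at most $L$ points outside that list are ever occupied during the sweep. Hence at most $L+\mu$ points on the list are empty at any time.

Consider the pass of $l$, and suppose that it contains $\mu_l$ mergers. Each $k\ne l$ is met once, so at most $L+\mu$ transfers go from $l$ to an empty point. Between two transfers into an empty $l$, there must be a transfer out of $l$. So at most $1+L+\mu+\mu_l$ transfers go into an empty $l$.

The pass thus has at most $1+2L+2\mu+2\mu_l$ transfers. Summing over $l$ and adding the leading exchange gives the claim. $\square$

**Lemma 4.** *Let $0<\theta\le1/3$. Consider $L+1$ consecutive nullifying iterations of REX, or $n+1$ consecutive nullifying iterations of VEM, each starting with $\Delta\ge\theta$. If they contain $\nu$ transfers, their total gain is at least $\theta^2/(100\beta\nu)$.*

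*Proof.* Put $\zeta=\theta/10$, and suppose that the total gain is less than $\zeta^2/(\beta\nu)$. By (1) and the Cauchy–Schwarz inequality, the drifts of all the transfers sum to at most $\zeta$. Let $H$ be the largest height at the start. The largest height then always stays within $\zeta$ of $H$.

*Particles.* Regard each positive weight of the starting design as a particle carried by the transfers. Particles that meet never separate. After a transfer from $u$ to $v$, the line step condition gives $g_v(w^+)\ge g_u(w^+)$. So, in each transfer, the height of any particle falls by at most the drift.

Consider a particle moved by a leading exchange. Just before the move, its height is at most $H+\zeta-\theta=H-9\zeta$. At all earlier times, it was therefore at most $H-8\zeta$. The particle goes to a highest point, so at all later times its height is at least $H-\zeta$. Consequently, no particle is moved by two leading exchanges. As there are at most $n$ particles, this is a contradiction for VEM.

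*A particle that was passed over.* For REX, let $l^*$ be a highest point on the first greedy list at the time its values of $g$ were evaluated. From then on, its height is at least $H-\zeta$. Let $\tau$ be the end of the pass of $l^*$ in the first iteration.

Choose one particle from each of the $L$ later leading exchanges. At time $\tau$, these particles occupy $L$ distinct points of height at most $H-8\zeta$. None of these points is $l^*$. So one of them, say $k$, is not on the greedy list, and must be on the support list.

During the pass of $l^*$, the point $k$ is involved only in the pair $(k,l^*)$. When this pair was examined, the height of $k$ was at most $H-7\zeta$. Thus $l^*$ was higher by some $d\ge6\zeta$, and no weight could move to $k$. Since $k$ is occupied at time $\tau$, it had weight $w_k>0$, and the optimal step satisfied $0<\alpha<w_k$. The exchange was therefore skipped.

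*That particle is heavy.* By (4), the skipped exchange would have gained at least $\min(1,d)^2/(4\beta)$. By concavity, it would have gained at most
$$\alpha(g_{l^*}-g_k)\le w_ke^{H+\zeta}\min(1,d).$$
Hence $w_k\ge\frac32\zeta e^{-H-\zeta}/\beta$.

The later leading exchange of the chosen particle moves weight at least $w_k$. At its end, the receiving point has height at least $H-\zeta$, and the emptied point has height at most $H-8\zeta$. By concavity, and since $\zeta\le1/30$, its gain is at least
$$w_k\big(e^{H-\zeta}-e^{H-8\zeta}\big)\ge\frac{21}{2}\,\frac{\zeta^2e^{-9\zeta}}{\beta}>\frac{\zeta^2}{\beta}.$$
This contradicts the assumed total gain. $\square$

### A.4 Counting iterations

*Proof of Theorem 2.* Let $w^*$ be optimal, and let $h(w)\le\eta$. The negative entries of $w^*-w$ lie on the support of $w$, where the minimum of $g$ is at most $1$. Concavity gives
$$h(w)\le\langle g(w),w^*-w\rangle\le(e^{\Delta(w)}-1)\operatorname{diam}(\eta). \tag{5}$$

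For $0\le j<J$, put $\eta_j=2^{-j}$, and let *band $j$* consist of the losses in $(\eta_j/2,\eta_j]$. Let band $-1$ consist of the losses greater than $1$, and put $\eta_{-1}=h_0$. Define
$$\theta_{-1}=\frac13,\qquad \theta_j=\frac{\eta_j}{3\max\{\eta_j,\operatorname{diam}(\eta_j)\}}\quad(j\ge0).$$
By (5), $\Delta\ge\theta_j$ in band $j$. Moreover, $\sum_j\eta_j/\theta_j^2\le9(h_0+\Gamma(\varepsilon))$.

Disjoint stretches of a run that start in band $j$ have total gain at most $\eta_j$. This gives the following counting rule, for any $\kappa>0$:

$(*)$ A family of disjoint stretches, each starting in some band $j$ and gaining at least $\kappa\theta_j^2/\beta$, has at most $9W/\kappa$ members.

(a) By (4), a full iteration starting in band $j$ gains at least $\theta_j^2/(4\beta)$. Hence $N=N(\varepsilon)\le36W$. A full iteration adds at most $L+1\le2L$ support points. The nullifying iterations under consideration therefore contain at most $K_0+2LN$ mergers in total.

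Divide the iterations that start with loss greater than $\varepsilon$ into consecutive blocks of $L+1$. Each complete block is of at least one of four types.

1. It contains a full iteration. There are at most $N$ such blocks.
2. Its iterations do not all start in the same band. There are at most $J\le W$ such blocks.
3. It is nullifying and has more than $L^2$ mergers. There are at most $(K_0+2LN)/L^2$ such blocks.
4. It is none of the above. By Lemma 3, it has at most $12L^3$ transfers. By Lemma 4 and $(*)$, there are at most $CL^3W$ such blocks.

Multiplying the number of blocks, including one incomplete block, by $L+1$ proves (a).

(b) Use blocks of $n+1$ iterations. By (4) or Lemma 4, a block whose iterations all start in band $j$ gains at least $\theta_j^2/(100\beta(n+1))$. Apply $(*)$.

(c) Consider the Wolfe–Atwood algorithm in band $j$. The selected point has $|g_x-1|>\theta_j/3$, since otherwise $\Delta<\theta_j$. Hence $|\log g_x|\ge\theta_j/4$.

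The step cannot end at the singular design $e_x$. So it either removes $x$ from the support or ends with $g_x=1$. In the second case, (1) shows that it gains at least $\theta_j^2/(16\beta)$. By $(*)$, there are at most $144W$ steps of this kind. Each adds at most one support point, so there are at most $K_0+144W$ removals.

For simplicial decomposition, $g=1$ on the support after the first iteration. Each later iteration gains at least as much as the optimal step towards a highest point, which gains at least $\theta_j^2/\beta$. Apply $(*)$ again. $\square$

### A.5 Identification of the support

*Proof of Theorem 4.* Here $\beta=3m$, and (1) holds for all line steps between regular designs.

If the regressors other than $f(x)$ span $\mathbb R^m$, let $w^{(x)}$ be optimal among the designs that omit $x$, and put $\mu_x=\log g_x(w^{(x)})$. Otherwise, put $\mu_x=+\infty$. The optimal information matrix is unique, so the equivalence theorem gives two facts:

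- if $\mu_x>0$, then $x\in\operatorname{supp}(w^*)$;
- if $\mu_x<0$, then $x$ has height $\mu_x$ at $w^*$.

In particular, $\sum_x\mathbb P(\mu_x>0)\le m^2$.

*The numbers $\mu_x$ avoid zero.* Put $s=\delta/(20m^2\Lambda)$, and condition as in the proof of Theorem 1. A finite $\mu_x$ then equals $t_x$ minus a constant. Let $b_x$ be the conditional mean of $(\psi_x-2\Lambda)_+$. For every $t$,
$$\pi_x(t)\le\int_t^\infty(-\pi_x')_+\le2\Lambda\,\mathbb P(t_x>t)+b_x .$$
The conditional probability $p_x$ of $|\mu_x|\le s$ therefore satisfies
$$p_x\le2s\big[2\Lambda(\mathbb P(\mu_x>0)+p_x)+b_x\big].$$
Since $4s\Lambda\le1/2$, we get $p_x\le4s[2\Lambda\mathbb P(\mu_x>0)+b_x]$.

For $u\ge2\Lambda$, Markov's inequality gives $\mathbb P(\max_x\psi_x>u)\le1/2$. By independence, $\sum_x\mathbb P(\psi_x>u)\le2\mathbb P(\max_x\psi_x>u)$. Integrating over $u$ gives $\sum_x\mathbb Eb_x\le2\Lambda$. Consequently,
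$$\mathbb P\big(\min_x|\mu_x|\le s\big)\le8s\Lambda(m^2+1)\le\delta/2 .$$

*The end of the run.* Suppose that all $|\mu_x|>s$. Let $A=\operatorname{supp}(w^*)$ and $\varepsilon_0=s^2/(25\beta)$. Applying (1) to the line step $w^{(x)}\to w^*$ shows that every design omitting a point of $A$ has loss at least $s^2/\beta$.

Thus every design $w$ with $h(w)\le\varepsilon_0$ has $A\subseteq\operatorname{supp}(w)$. By (1), its heights are within $s/5$ of those of $w^*$. So every point of $A$ is higher than every other point by at least $3s/5$.

Once the loss is at most $\varepsilon_0$, no exchange moves weight out of $A$. While the support is larger than $A$, the leading exchange moves weight from outside $A$ into $A$. It must be nullifying, since otherwise (4) would give a gain greater than $\varepsilon_0$. It is then a merger, and the iteration reduces the support size.

The support therefore equals $A$ after at most $T(\varepsilon_0)+m+2LN(\varepsilon_0)$ iterations, and it stays equal to $A$. Theorem 3 and Markov's inequality, with failure probability $\delta/2$, give the claim for REX.

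After its first iteration, each iterate of exact simplicial decomposition is optimal on its own support. It is therefore optimal as soon as its loss is at most $\varepsilon_0$. The same use of Markov's inequality finishes the proof. $\square$

### A.6 The lower bound

*Proof of Theorem 5.* Let $\kappa$ be a small absolute constant, fixed below, and define $\varphi>0$ by $\sigma=\kappa^2\varphi^2$. The constants $c,C$ do not depend on $\kappa$, and we take $\varphi$ sufficiently small.

*The model.* Let $u_1,u_2,u_3$ be the standard basis of $\mathbb R^3$, and let $p_\pm=u_1\cos\varphi\pm u_3\sin\varphi$. Take
$$a_1=p_+,\quad a_2=u_2,\quad a_3=\frac{p_-+u_2}{\sqrt2},\quad a_4=\frac{p_--u_2}{\sqrt2},\quad a_5=u_3 .$$
In the unperturbed model, the design $\bar w$ with
$$\bar w_1=\bar w_3=\bar w_4=\frac1{6\cos^2\varphi},\qquad \bar w_2=\frac13-\bar w_1,\qquad \bar w_5=\frac{1-\tan^2\varphi}{3}$$
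has information matrix $I/3$. For $z=(1,1,-1,-1,0)'$, we have
$$Z:=\sum_xz_xa_xa_x'=\sin(2\varphi)\,(u_1u_3'+u_3u_1'),\qquad a_x'Za_x=O(\varphi^2).$$

The initial design is $w^0=\bar w+\kappa z$. Its unperturbed loss is bounded, and the perturbation changes this loss by at most $2\sigma\max_x|\xi_x|$. Hence $\mathbb Eh_0\le C$. From now on, we work on the event that all $|\xi_x|\le1$, which has probability $(1-e^{-1})^5>1/10$.

*Curvature.* Extend the perturbed map $M$ linearly to $\mathbb R^5$. For $y=y_\perp+sz$ with $y_\perp\perp z$,
$$c(\|y_\perp\|^2+\varphi^2s^2)\le\|M(y)\|_F^2\le C(\|y_\perp\|^2+\varphi^2s^2). \tag{6}$$
Indeed, at $\varphi=0$ the kernel of the unperturbed map is spanned by $z$. The cross term is $O(\varphi^2|s|\,\|y_\perp\|)$, and the perturbation changes $M(y)$ by only $O(\varphi^2\|y\|)$.

The Hessian of $h$ is at least $c\|M(y)\|_F^2$ at every regular design. At designs with all weights at least $1/10$, it is at most $C\|M(y)\|_F^2$, and $g\le C$.

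Componentwise, $g(\bar w)=1+O(\kappa^2\varphi^2)$ and $g(w^0)=1+O(\kappa\varphi^2)$. Since $h$ is strongly convex with modulus $c\varphi^2$, it follows that
$$\|w^*-\bar w\|\le C\kappa^2,\qquad h_0\le C\kappa^2\varphi^2,$$
and every design with loss at most $h_0$ is within $C\kappa$ of $w^*$. Fix $\kappa$ so small that all these designs have weights at least $1/10$, and that $|z'(w^0-w^*)|\ge\kappa$. No leading exchange of the run is then nullifying.

*Splitting the loss.* For a design $w$, let $\hat w$ minimize $h$ among the designs with $z'\hat w=z'w$. Put $S=h(\hat w)$ and $P=h(w)-S$. By (6),
$$P\le C\big(\max_xg_x(w)-\min_xg_x(w)\big)^2. \tag{7}$$
Initially, $P\le C\kappa^2\varphi^4$ and $S\ge c\kappa^2\varphi^2$, so $P\le C\varphi^2S$.

Let $w\to w^+$ be one whole iteration, with gain $G$ and new values $S_+,P_+$. By (4) and (7), $G\ge cP$. The iteration contains at most $26$ exchanges. No direction $e_l-e_k$ with $l\ne k$ is parallel to $z$, so (6) shows that an exchange of length $\alpha$ gains at least $c\alpha^2$. Hence $\|w^+-w\|\le C\sqrt G$.

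The vector $g(\hat w)$ lies in the span of $z$ and the all-ones vector, and $g(w^*)$ is the all-ones vector. The Hessian bounds give
$$|\langle g(\hat w),z\rangle|=|\langle g(\hat w)-g(w^*),z\rangle|\le C\|M(z)\|_F\|M(\hat w-w^*)\|_F\le C\varphi\sqrt S .$$
By convexity of $h$,
$$S-S_+\le\tfrac14\langle g(\hat w),z\rangle\,z'(w^+-w)\le C\varphi\sqrt{SG}\le\tfrac12G+C\varphi^2S .$$
It follows that $0\le P_+=P-G+S-S_+\le P-\frac12G+C\varphi^2S$. Combining the last two displays with $G\ge cP$, we obtain
$$P_+\le(1-c)P+C\varphi^2S,\qquad S_+\ge S-P-C\varphi^2S. \tag{8}$$

*Conclusion.* Choose a large absolute constant $C_1$, and suppose that $P\le C_1\varphi^2S$, as holds initially. For small $\varphi$, (8) gives
$$P_+\le(1-c/2)C_1\varphi^2S,\qquad S_+\ge\big(1-(C_1+C)\varphi^2\big)S\ge(1-c/2)S .$$
Thus $P\le C_1\varphi^2S$ holds throughout the run. After $i$ iterations, the loss is at least
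$$c\kappa^2\varphi^2e^{-C\varphi^2i}=c\,\sigma\,e^{-C\sigma i/\kappa^2}.$$
For small $\sigma$ and $\varepsilon\le\sigma^2$, this exceeds $\varepsilon$ until $i$ reaches a constant multiple of $\sigma^{-1}\log(1/\varepsilon)$. $\square$
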